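# Flatness and Controllability of a Rigid Body Payload Suspended Off-Center from Two Quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper determines how many quadrotors are needed to control a rigid body hanging from cables with finitely many links. The model is nominal, with no input limits or collision constraints. Two quadrotors cannot exert a moment about the line through their attachment points. Nevertheless, if that line misses the center of mass, the full system is differentially flat for every inertia matrix, while tensions and thrusts are positive and away from an explicit singular set that contains no hover. The center of percussion and the direction of the line serve as flat outputs for the payload. Under the same geometric condition, any pose command with bounded derivatives can be followed to accuracy $\epsilon$ with a net wrench of order $1/\epsilon$, and the sharp constant is found for holding a fixed pose. For any number of quadrotors, a hover is linearly controllable exactly when the center of mass and the attachment points are not collinear. Any two states compatible with positive tensions and thrusts can be joined in any time, keeping them positive, unless the payload is suspended as a Hess–Appelrot top.*

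## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ n_i$ | Number of quadrotors, number of links in the $i$-th cable |
| $e_1,e_2,e_3$ | Standard basis of $\mathbb R^3$; gravity is $ge_3$ |
| $m,\ J$ | Mass and positive definite inertia matrix of the payload |
| $x,\ R=[b_1,b_2,b_3],\ \Omega$ | Center of mass, attitude and body angular velocity of the payload |
| $\rho_i,\ F_i$ | Attachment point (body frame) and force (inertial frame) of the $i$-th cable |
| $l_{ij},\ q_{ij},\ T_{ij}$ | Length, direction and tension of a link |
| $J_i,\ R_i,\ \Omega_i,\ f_i,\ M_i$ | Inertia, attitude, angular velocity, thrust and moment of a quadrotor |

## 1 Introduction

A team of quadrotors can position and orient a load that hangs from cables. Each additional vehicle adds cost and a point of failure, so it is useful to know how small the team can be.

Goodarzi and Lee [1] modeled a rigid payload carried by any number of quadrotors, with each cable represented by a chain of links. Their controller stabilizes a hover under the hypothesis that the linearization is controllable, and they do not determine when this holds. They simulate a box with four quadrotors, but their experiment with two quadrotors uses a rod. This suggests a question: could the two quadrotors have controlled the box?

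The usual answer is no. Flatness of a rigid payload was proved for at least three vehicles by Sreenath and Kumar [2], and extended to multi-link cables by Kotaru, Wu and Sreenath [3]. These are the closest earlier results, and both need the cables to produce an arbitrary wrench. Recent agile full-pose experiments also use three or more vehicles [4]. Work with two vehicles concentrates on bars and beams [5, 6], and [6] remarks that rotation about the line through the attachment points would remain uncontrolled. That rotation indeed cannot be held at an arbitrary static value. We show that it can be controlled dynamically.

The planar mechanism is classical: the Huygens center of oscillation is a flat output of a planar pendulum or aircraft [7, 8]. An axisymmetric rod under one vehicle is studied in [9]. Rathinam and Murray [10] give a general test for configuration flatness with one unactuated direction, and Welde, Kvalheim and Kumar [11] develop it further. The two-cable payload fits their framework, but we have not found it worked out. An asymmetric body on a freely turning axis is subject to gyroscopic terms that have no planar counterpart. The main observation below is that, at the center of percussion, all terms containing the roll rate or roll acceleration cancel.

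The contributions, for the nominal model without input limits or collision constraints, are as follows.

1. Two quadrotors whose attachment line misses the center of mass form a flat system, when tensions and thrusts are positive and away from singularities described by an astroid.
2. The controllability hypothesis of [1] is decided for every number of quadrotors and links.
3. Global controllability with positive tensions and thrusts is decided in the same generality. For almost every payload and attachment point, one quadrotor is enough for this property.
4. Under the condition in item 1, two quadrotors approximately track any pose command with bounded derivatives. The least net wrench needed to hold a pose is found to leading order.

Section 2 formulates the problem. Sections 3 and 4 treat a simplified model and the full model, and Section 5 gives an example. Proofs are in the appendices.

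## 2 Problem Formulation

### 2.1 Equations of motion

We use the model of [1] without disturbances, in the Newton–Euler form of [3]. The $i$-th quadrotor is at $p_{i0}$, and the joints of its cable are at
$$p_{ij}=p_{i,j-1}+l_{ij}q_{ij},\qquad q_{ij}\in\mathsf S^2,\qquad p_{in_i}=x+R\rho_i .$$
A mass $m_{ij}>0$ is located at $p_{ij}$ for $0\le j<n_i$, where $m_{i0}$ is the mass of the quadrotor. The last mass of each cable is fixed to the payload, and we count it as part of the payload.

Put $T_{i0}=f_i$, $q_{i0}=R_ie_3$ and $\lambda_{ij}=T_{ij}q_{ij}$, so that $F_i=-\lambda_{in_i}$. With $\hat ab=a\times b$, the kinematics are $\dot R=R\hat\Omega$ and $\dot R_i=R_i\hat\Omega_i$. The dynamics are
$$F:=m(\ddot x-ge_3)=\sum_iF_i,\qquad \tau:=J\dot\Omega+\Omega\times J\Omega=\sum_i\rho_i\times R^TF_i,\tag{1}$$
$$m_{ij}(\ddot p_{ij}-ge_3)=\lambda_{i,j+1}-\lambda_{ij}\quad(0\le j<n_i),\qquad J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i.\tag{2}$$
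This is the *full model*, with inputs $f_i,M_i$. The link tensions are multipliers of independent constraints, so they are smooth functions of the state and input.

A *motion* is a smooth solution. It is *taut* if $T_{ij}>0$ for all $i$ and $0\le j\le n_i$, which includes positive thrust. A state is taut if it occurs in a taut motion. A *hover* is a taut equilibrium with all $q_{ij}=e_3$. The yaw $\psi_i$ is a local coordinate on the circle of attitudes with a given $R_ie_3$. Matrix norms are operator norms.

A model is *flat* at an instant of a motion if there is a smooth output $Y$, depending on the state and finitely many input derivatives, with two local properties [7]. The state and input are smooth functions of finitely many derivatives of $Y$, and every nearby curve $Y(t)$ comes from a motion. Flatness implies that the linearization is controllable on every interval around that instant. Indeed, the map from the derivatives of $Y$ to the state has a smooth right inverse, and these derivatives can be varied freely.

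### 2.2 Types of suspension

A suspension is called

- *spanning* if the attachment points are not collinear;
- *hinged* if they span a line that misses the center of mass;
- *degenerate* if one line contains them and the center of mass.

Two quadrotors give a hinged suspension exactly when $\rho_1\times\rho_2\ne0$. In the last two cases we choose the body frame so that
$$\rho_i=a_ie_1-de_3,$$
with $d>0$ if hinged and $d=0$ if degenerate. Rotation about $b_1$ is called *roll*.

Define $G(u_1,\dots,u_n)=(\sum u_i,\sum\rho_i\times u_i)$. A smooth curve $(x,R)$ is *feasible* if (1) can be solved for the forces, that is, if $(R^TF,\tau)$ lies in the range of $G$. The forces are then determined by the curve and the *internal force* $s$, the orthogonal projection of $(R^TF_1,\dots,R^TF_n)$ on $\ker G$.

The range of $G$ is the orthogonal complement of $\{(v,\omega):v+\omega\times\rho_i=0\text{ for all }i\}$. Hence every curve is feasible for a spanning suspension. For a hinged suspension, feasibility is the single equation
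$$e_1\cdot\tau=d\,b_2\cdot F.\tag{3}$$

### 2.3 Reduction to the payload

The *simplified model* is (1), with state $z=(x,\dot x,R,\Omega)$ and input $u=(F_1,\dots,F_n)$. Given one of its motions, the cables are recovered by the recursion used in [3]. Start from $p_{in_i}$ and $\lambda_{in_i}=-F_i$, and set
$$q_{ij}=\frac{\lambda_{ij}}{\|\lambda_{ij}\|},\qquad p_{i,j-1}=p_{ij}-l_{ij}q_{ij},\qquad \lambda_{i,j-1}=\lambda_{ij}+m_{i,j-1}(ge_3-\ddot p_{i,j-1}).\tag{4}$$

**Proposition 1.**

*(i) A motion of the simplified model extends to a taut motion if and only if none of the vectors $\lambda_{ij}$, $0\le j\le n_i$, ever vanishes. The extension is unique up to the yaws, which are arbitrary.*

*(ii) If the linearized simplified model is controllable along a taut motion on $[t_0,t_1]$, so is the linearized full model.*

*(iii) Let the suspension be hinged. Every feasible curve whose derivatives of each positive order are bounded extends to a taut motion. The extension can be chosen with $\inf T_{ij}>0$, and with the velocities, the inputs and each of their derivatives bounded.*

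*Proof.* See Appendix A.

## 3 FLAT OUTPUTS FOR THE SIMPLIFIED DYNAMIC MODEL

In this section the suspension is hinged. If $x$ and $b_1$ are prescribed, then (3) is a second order differential equation for the roll angle. We replace $x$ by another point of the body. Let $N=\frac12\operatorname{tr}[J]\,I-J$ be the matrix of second moments of the mass distribution, and define
$$c=\frac{N_{13}e_1+J_{11}e_3}{md},\qquad y=x+Rc.\tag{5}$$
The point $y$ is the center of percussion for the attachment line. It lies in the plane of that line and the center of mass, at the equivalent pendulum length $d+J_{11}/(md)$ from the line. Also define
$$v_k=b_k\cdot\dot b_1,\qquad w=md(ge_3-\ddot y)+N_{12}\,\ddot b_1\times b_1,\qquad r=2\sqrt{N_{22}^2+N_{23}^2}\;\|\dot b_1\|^2 .$$

**Proposition 2.** *Let the suspension be hinged.*

*(i) Along every smooth curve $(x,R)$,*
$$e_1\cdot\tau-d\,b_2\cdot F=E:=b_2\cdot w-2N_{22}v_2v_3+N_{23}(v_2^2-v_3^2).\tag{6}$$
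*Thus, given $y(t)$ and $b_1(t)$, feasibility is an equation in the roll angle $\phi$ that contains neither $\dot\phi$ nor $\ddot\phi$.*

*(ii) Fix $\ddot y,b_1,\dot b_1,\ddot b_1$. For a suitable origin of $\phi$,*
$$E=w_2\cos\phi+w_3\sin\phi+r\sin\phi\cos\phi,\tag{7}$$
*where $w_k=b_k\cdot w$ at $\phi=0$. There is a multiple root exactly on the astroid*
$$|w_2|^{2/3}+|w_3|^{2/3}=r^{2/3}.\tag{8}$$
*There are two simple roots outside it and four inside it.*

*Proof.* See Appendix B.

A root is simple when
$$H:=\frac{\partial E}{\partial\phi}=b_3\cdot w+2N_{22}(v_2^2-v_3^2)+4N_{23}v_2v_3\tag{9}$$
is nonzero. Throughout the region $\|b_1\times w\|>r$ there is one root with $H>0$ and one with $H<0$. At rest, these are the hanging and the inverted attitude. Each is a single smooth function of $(\ddot y,b_1,\dot b_1,\ddot b_1)$ on the whole region. Equation (7) has the same form as the equilibrium equation of the Stoner–Wohlfarth magnet [12], where the astroid is familiar.

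## 4 CONTROL OF THE FULL DYNAMIC MODEL

### 4.1 Flatness and tracking

**Proposition 3.** *Let the suspension be hinged.*

*(i) At every instant of a taut motion with $H\neq0$, the full model is flat, with output*
$$Y=(y,\ b_1,\ s,\ \psi_1,\dots,\psi_n).$$
*This includes every taut equilibrium at which $b_1$ is not vertical, and in particular every hover.*

*(ii) Consider a taut motion on $[0,\infty)$ with $\inf T_{ij}>0$, along which the velocities, the inputs and each of their derivatives are bounded. Suppose that, for some $L,\delta>0$, every interval of length $L$ contains a time with $|H|\ge\delta$. Then for each $\alpha>0$ a time-varying state feedback makes this motion locally exponentially stable with rate $\alpha$. Nearby closed-loop motions remain taut.*

*Proof.* See Appendix C.

For two quadrotors $s$ is a scalar, the stretching force along the attachment line. The $3+2+1+2$ components of $Y$ match the eight inputs. No symmetry of the payload is needed.

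### 4.2 Stabilization of an equilibrium

**Proposition 4.** *For any $n\geq1$ and any taut equilibrium of the full model, the following are equivalent:*

*(a) the linearization is controllable;*

*(b) a continuous time-invariant state feedback makes the equilibrium locally asymptotically stable;*

*(c) the suspension is not degenerate, that is, $\rho_i\times\rho_k\ne0$ for some $i,k$.*

*At a hover, these are also equivalent to flatness. They are further equivalent to controllability of the linearization with the thrust vectors as inputs, which is the hypothesis made in [1].*

*Proof.* See Appendix D.

### 4.3 Global steering

We say that a suspension is *of Hess type* if there is a unit vector $e$ such that every $\rho_i$ is a multiple of $e$, and $v\cdot J^{-1}v$ is constant over the unit vectors $v\perp e$. This is the mass distribution of the Hess–Appelrot top [13]. It includes an axisymmetric body suspended on its axis, and also some bodies with three distinct principal moments.

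**Proposition 5.** *Let $n\ge1$. If the suspension is not of Hess type, then for every $t_f>0$ any two taut states of the full model are joined by a taut motion on $[0,t_f]$. If it is of Hess type, there are two taut states that no motion joins.*

*Proof.* See Appendix E.

The obstruction is the one found by Crouch [14] for a spacecraft with two torques. Proposition 5 shows that the position, the links, the quadrotors and the positivity of the tensions add no further obstruction. For example, two quadrotors with a hinged suspension can swing a payload from a hanging hover to an inverted hover with no link going slack. By Proposition 4 they can then balance it there.

### 4.4 Arbitrary pose commands

A general pose command violates (3), but a small roll oscillation makes it nearly feasible. This is the mechanism of Kapitza's pendulum, and general finite-horizon tracking results based on oscillations appear in [15, 16]. Identity (6) lets us construct exact motions for all time and compute their cost. We measure the net wrench on the payload by
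$$W=\|\tau\|+d\|F\|.$$
This does not count the internal force that keeps the cables taut.

**Proposition 6.** *Let the suspension be hinged.*

*(i) Let $(x_d,R_d)$ be a smooth command on $[0,\infty)$ whose derivatives of each positive order are bounded. There is a constant $C$ such that, for all small $\epsilon>0$, some taut motion satisfies*
$$b_1=R_de_1,\qquad \|x-x_d\|\le C\epsilon,\qquad\|R-R_d\|\le\epsilon,\qquad W\le C/\epsilon$$
*for all $t\ge0$, together with the hypotheses of Proposition 3(ii).*

*(ii) Let the command be constant, with gravity moment $\Gamma=mgd\,|e_3\cdot R_de_2|>0$. Every motion on $[0,\infty)$ with bounded $\dot x,\Omega$ and $\|R-R_d\|\le\epsilon$ has*
$$\sup W\ge\Gamma/\epsilon .$$
*Conversely, there are taut motions of this kind with $\sup\|x-x_d\|\to0$ and $\epsilon\sup W\to\Gamma$ as $\epsilon\to0$.*

*Proof.* See Appendix F.

## 5 NUMERICAL EXAMPLE

The values below come from the closed formulas above. Take the $0.6\times0.8\times0.2$ m box of mass $0.5$ kg from [1], with uniform density and the cable end masses neglected. Keep only the two cables at $(0.3,-0.4,-0.1)$ m and $(-0.3,0.4,-0.1)$ m. In the frame of Section 2.2, $d=0.1$ m, $N_{13}=N_{23}=0$, and
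$$N_{12}=-0.0056,\qquad N_{22}=0.0192,\qquad J_{11}\approx0.02087\quad(\mathrm{kg\,m^2}).$$
The suspension is hinged, so half of the original team suffices to stabilize the box at hover. The point $y$ lies $0.417$ m below the center of mass, outside the box.

### 5.1 Lateral transfer

Keep $b_1$ fixed and horizontal, and move $y$ horizontally across it by a distance $\xi(t)$. Then (6) gives $\tan\phi=\ddot\xi/g$, so the box stops swinging when $y$ stops. If the center of mass and $b_1$ are held fixed instead, (3) becomes $J_{11}\ddot\phi=-mgd\sin\phi$. An undamped oscillation of about $4.85$ rad/s then remains.

### 5.2 Steady turn

Fix $y$ and turn $b_1$ horizontally at a constant rate $\omega$. Then
$$E=\sin\phi\,(mgd+2N_{22}\omega^2\cos\phi).$$
The hanging root is simple at every rate. The astroid is reached at $\omega\approx3.57$ rad/s, where two more roots branch from the inverted one.

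### 5.3 A single quadrotor

Attach one cable at the center of the top face. The two horizontal principal moments differ, so the suspension is not of Hess type. One quadrotor can therefore join any two taut states, including the heading and spin of the box. No continuous time-invariant state feedback asymptotically stabilizes a hover. If the top face were square, global controllability would fail as well.

## 6 Conclusions

For a generic payload and generic attachment points, one quadrotor suffices to steer between taut states. Two are necessary and sufficient for flatness and continuous time-invariant stabilization at a hover. Three are needed before every pose curve becomes feasible, but two approximate any command with bounded derivatives, using a net wrench inversely proportional to the error. The feedback results are local and assume exact parameters and full state measurement. Input limits and collisions are not treated. Flatness of a hinged suspension at points where $H=0$ is left open.

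## Appendix A: Proof for Proposition 1

### A.1 Extension

In a taut motion $q_{ij}=\lambda_{ij}/\|\lambda_{ij}\|$, so (2) gives (4). Conversely, suppose that no $\lambda_{ij}$ vanishes, and put $T_{ij}=\|\lambda_{ij}\|$. Choose any smooth $R_i$ with $R_ie_3=\lambda_{i0}/T_{i0}$, and define $M_i$ by (2). All equations then hold. This proves (i).

### A.2 Linearization

By a *jet* we mean a finite list of time derivatives at one instant. Multiplying a polynomial by a narrow cutoff shows the following.

**(∗)** Any jet of $\delta u$ at a given time is realized by variations supported arbitrarily near that time, with arbitrarily small $L^1$ norm. Their effect on $\delta z$ is therefore uniformly as small as we wish.

By (i), the full state at $t_1$ is a smooth function of $z$, a jet of $u$, and the yaws and their rates. This function has a smooth right inverse, obtained by varying the full state with the jets of $f_i,M_i$ fixed. Hence it is a submersion.

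Consider variations $\delta u$ that vanish near $t_0$. The resulting pairs $(\delta z(t_1),\text{ jet of }\delta u\text{ at }t_1)$ form a linear subspace of a finite-dimensional space. It projects onto the first factor, by controllability and $L^1$ density. It is closed, so by (∗) it contains the second factor. It is thus the whole space.

By (i), each such variation, together with any yaw variation vanishing near $t_0$, is tangent to a family of taut motions with the same initial state. This proves (ii).

### A.3 Stretching the cables

Choose nonzero numbers $\beta_i$ with sum zero. Then $s=S(\beta_1e_1,\dots,\beta_ne_1)$ lies in $\ker G$, and we use it as the internal force. Write $O(1)$ for a function that is bounded, along with each of its derivatives, uniformly in $t$ and in large $S$. For $j=n_i$,
$$\lambda_{ij}=-S\beta_ib_1+O(1),\qquad \dot p_{ij}=O(1).$$
If this holds for some $j\geq1$, then $\lambda_{ij}/S$ is $O(1)$ and bounded away from zero. Hence $q_{ij}=O(1)$, and (4) gives the same statement for $j-1$. Fix $S$ large, and choose $R_i$ with $\Omega_i\cdot e_3=0$. This proves (iii). ∎

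## Appendix B: Proof for Proposition 2

### B.1 The roll identity

The angular momentum is $RJ\Omega=\sum_{k,l}N_{kl}\,b_k\times\dot b_l$. Since $N$ is symmetric, its derivative is $R\tau=\sum_{k,l}N_{kl}\,b_k\times\ddot b_l$. The component along $b_1$ is
$$e_1\cdot\tau=(N_{12}b_3-N_{13}b_2)\cdot\ddot b_1+N_{22}\,b_3\cdot\ddot b_2-N_{33}\,b_2\cdot\ddot b_3+N_{23}(b_3\cdot\ddot b_3-b_2\cdot\ddot b_2).$$
We have $\dot b_2=-v_2b_1+(\Omega\cdot e_1)b_3$ and $\dot b_3=-v_3b_1-(\Omega\cdot e_1)b_2$. Differentiating the orthonormality relations twice gives
$$b_3\cdot\ddot b_2=-b_2\cdot\ddot b_3-2v_2v_3,\qquad b_3\cdot\ddot b_3-b_2\cdot\ddot b_2=\|\dot b_2\|^2-\|\dot b_3\|^2=v_2^2-v_3^2.$$
Since $N_{22}+N_{33}=J_{11}$,
$$e_1\cdot\tau=-b_2\cdot(N_{13}\ddot b_1+J_{11}\ddot b_3)+N_{12}\,b_3\cdot\ddot b_1-2N_{22}v_2v_3+N_{23}(v_2^2-v_3^2).$$
By (5), the first term equals $-md\,b_2\cdot(\ddot y-\ddot x)$. Subtract $md\,b_2\cdot(\ddot x-ge_3)$ and use $b_3\cdot\ddot b_1=b_2\cdot(\ddot b_1\times b_1)$. The result is (6).

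### B.2 The roots

Under roll, $\partial_\phi b_2=b_3$ and $\partial_\phi b_3=-b_2$. So $(v_2,v_3)=\|\dot b_1\|(\cos(\phi-\beta),-\sin(\phi-\beta))$ for some $\beta$. The quadratic terms of (6) equal
$$\|\dot b_1\|^2\{N_{22}\sin2(\phi-\beta)+N_{23}\cos2(\phi-\beta)\}.$$
After a shift of origin this is $\frac r2\sin2\phi$, which gives (7).

The equations $E=\partial_\phi E=0$ are linear in $(w_2,w_3)$, with the unique solution $-r(\sin^3\phi,\cos^3\phi)$. These points trace (8). Off that curve all roots are simple, so their number is constant on each component of the complement. It is two for large $(w_2,w_3)$, and four at the origin when $r>0$. ∎

## Appendix C: Proof for Proposition 3

### C.1 Flatness

The output $Y$ is a smooth function of the state and input, because the tensions are. Where $H\ne0$, the implicit function theorem solves $E=0$ uniquely for $R$ near its reference value, in terms of $(\ddot y,b_1,\dot b_1,\ddot b_1)$. Put $x=y-Rc$. By (6), this curve is feasible for every nearby choice of $y$ and $b_1$. Together with $s$ it determines the $F_i$. The $\lambda_{ij}$ remain nonzero, so (4) and the yaws determine the remaining states and the inputs. Each step uses finitely many derivatives.

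At an equilibrium, $E=mgd\,b_2\cdot e_3=0$ and $H=mgd\,b_3\cdot e_3$. Hence $H=0$ only if $b_1$ is vertical. If this happened at a hover, every $R^TF_i$ would be parallel to $e_1$. Then $\tau=-de_3\times R^TF$ would have norm $mgd$, which is impossible at an equilibrium.

### C.2 Tracking

Give the state manifold a Riemannian metric that is invariant under spatial translations. Modulo translations, the reference stays in a compact set. Use exponential coordinates $\zeta$ with respect to a parallel orthonormal frame along the reference. If $\upsilon$ is the input deviation, then
$$\dot\zeta=\mathcal A(t)\zeta+\mathcal B(t)\upsilon+O(\|\zeta\|^2+\|\upsilon\|^2)$$
uniformly in $t$, with bounded $\mathcal A,\mathcal B$. Let $\Phi$ be the transition matrix. Following [17], define
$$P(t)=\int_t^{t+L}e^{-4\alpha(\sigma-t)}\Phi(t,\sigma)\mathcal B(\sigma)\mathcal B(\sigma)^T\Phi(t,\sigma)^T\,d\sigma .$$
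This matrix is bounded, and its eigenvalues do not depend on the frame.

Suppose that its least eigenvalue tends to zero along a sequence $t_k$. By the Arzelà–Ascoli theorem, a subsequence of the translated segments on $[t_k,t_k+L]$ converges, with all derivatives, to a taut motion. The limit has $H\ne0$ at some interior time. It is flat there, so its Gramian is positive definite. This contradicts the continuity of the Gramian. Hence $P$ is uniformly positive definite.

Differentiation gives $\dot P\succeq\mathcal AP+P\mathcal A^T+4\alpha P-\mathcal B\mathcal B^T$. Take $\upsilon=-\mathcal B^TP^{-1}\zeta$ and $\mathcal V=\zeta^TP^{-1}\zeta$. For small $\zeta$,
$$\dot{\mathcal V}\le-4\alpha\mathcal V+O(\|\zeta\|^3)\le-2\alpha\mathcal V.$$
The tensions and thrusts stay positive by uniform continuity. ∎

## Appendix D: Proof for Proposition 4

**(c) implies (a).** By Proposition 1(ii) it suffices to treat the simplified model. For a spanning suspension every pose curve is feasible, and the claim follows.

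For a hinged suspension write $\delta R=R\hat\eta$. A variation is feasible exactly when it satisfies the linearization of $E=0$, which is
$$mgd\,\{(b_3\cdot e_3)\eta_1-(b_1\cdot e_3)\eta_3\}=md\,b_2\cdot\delta\ddot y+N_{12}\ddot\eta_2 .$$
Since $b_2\cdot e_3=0$, the coefficients in braces form a unit vector. The equation therefore determines one combination of $\eta_1,\eta_3$. It leaves the orthogonal combination, $\eta_2$ and $\delta y$ as arbitrary functions, which we take to vanish near the initial time. The terminal value and rate of the determined combination can be assigned through the second and third derivatives of $b_2\cdot\delta y$. Thus every terminal state is reachable. This argument includes the case of vertical $b_1$.

**(a) implies (b).** Use a linear feedback that stabilizes the linearization.

**(b) implies (c).** We use Brockett's condition [18, Theorem 11.1]: if $\dot X=f(X,U)$ is locally asymptotically stabilizable by a continuous stationary feedback, then $f$ maps every neighborhood of the equilibrium pair onto a neighborhood of zero.

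For a degenerate suspension, $e_1\cdot\tau=0$ for all inputs. Take coordinates that include $\Omega$ and exponential coordinates $\eta$ for $R$. If $\dot\eta=0$, then $\Omega=0$, and so $e_1\cdot J\dot\Omega=0$. No value of $f$ therefore has $\dot\eta=0$ and $\dot\Omega$ equal to a nonzero multiple of $e_1$. Brockett's condition fails.

**Hovers.** Flatness implies (a). Under (c), flatness follows from Proposition 3 in the hinged case. In the spanning case it follows from Proposition 1(i), with the output $(x,R,s,\psi_1,\dots,\psi_n)$ of [3].

Forgetting the quadrotor attitudes maps solutions of the linearized full model to solutions of the linearized thrust-vector model, so (a) makes the latter controllable. If (c) fails, both linearizations conserve $e_1\cdot J\delta\Omega$. ∎

## Appendix E: Proof for Proposition 5

### E.1 A submersion property

Recursion (4) expresses $\lambda_{ij}$ as a smooth function $\Lambda_{ij}$ of $z$ and a jet of $u$. It is defined wherever $\lambda_{i,j+1},\dots,\lambda_{in_i}$ are nonzero. We claim that, *for fixed $z$, $\Lambda_{ij}$ is a submersion into $\mathbb R^3$.*

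For $j=n_i$ this is clear, since $\Lambda_{in_i}=-F_i$. For $j<n_i$, consider the mechanical system consisting of the payload, links $j+1,\dots,n_i$ of cable $i$, and the masses at $p_{ij},\dots,p_{i,n_i-1}$. Regard $\lambda_{ij}$ and the $F_k$ with $k\ne i$ as its free inputs. Applying (4) to a motion with the given jet produces a motion of this system with positive link tensions.

In this system the jet of $F_i$ is a smooth function of the state and the input jets. Vary the value of the input $\lambda_{ij}$, while fixing the state and all other entries of the input jets. The tensions stay positive, so (4) returns the varied value. This is a smooth local right inverse of $\Lambda_{ij}$ with $z$ fixed, which proves the claim.

It follows that successive small changes of the jet of $u$, in order of decreasing $j$, make all $\lambda_{ij}$ nonzero. So every payload state $z$ occurs in a taut state.

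### E.2 The obstruction

Let the suspension be degenerate. Put $A=J^{-1}$ and $\Pi=J\Omega$, and rotate the body frame about $e_1$ so that $A_{23}=0$. The condition $e_1\cdot\tau=0$ becomes
$$\dot\Pi_1=(A_{13}\Pi_2-A_{12}\Pi_3)\Pi_1+\nu\,\Pi_2\Pi_3,\qquad\nu=A_{33}-A_{22}.\tag{10}$$
For Hess type we may take $e_1=e$, and then $\nu=0$. The set $\Pi_1=0$ is invariant, and by E.1 there are taut states both on and off it. This proves the second assertion.

From now on the suspension is not of Hess type. If it is degenerate, then $\nu\ne0$. Also some $\rho_i\ne0$, because every ellipsoid has a circular central section.

Choose taut motions through the two given states, defined near $0$ and near $t_f$. All curves constructed below agree with these near the two ends.

### E.3 The attitude

Call $R(t)$ *admissible* if $(x,R)$ is feasible for some $x(t)$. We construct an admissible curve with three rest intervals on which $b_1$ takes linearly independent values.

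For a nondegenerate suspension every $R(t)$ is admissible, since (3) can be solved for $b_2\cdot\ddot x$. The construction is then immediate.

For a degenerate suspension, admissibility is equivalent to (10), with $\Pi_2,\Pi_3$ arbitrary smooth functions. Shortly after $t=0$, cut them off smoothly to zero. Then apply a pulse
$$(\Pi_2,\Pi_3)=k\chi(t)(1,\pm1),\qquad 0\le k\le1,$$
where $\chi\ge0$ is a bump with integral one. With $\beta=A_{13}\mp A_{12}$, the pulse changes $\Pi_1$ into
$$e^{k\beta}\Big(\Pi_1\pm\nu k^2\int\chi(t)^2e^{-k\beta\int_0^t\chi}\,dt\Big).$$
The integral is at least $e^{-|\beta|}\int\chi^2$, which is arbitrarily large for a narrow bump. A suitable sign and the intermediate value theorem in $k$ therefore give $\Pi=0$. By time reversal, the terminal motion is likewise reached from rest in an arbitrarily short time.

Between these rest states we use decoupled motions in the sense of [19]. Both $\Pi=\Pi_2(t)e_2$ and $\Pi=\Pi_3(t)e_3$ solve (10). They are rotations, with arbitrary timing, about the nonparallel body axes $Ae_2$ and $Ae_3$. Finite products of such rotations give all of $\mathsf{SO(3)}$. We can thus visit any finite list of attitudes, resting at each, in the time available.

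Include the three required rest intervals, and three more on which $RAe_2$ takes independent values. Include also a *spin interval* on which $\Pi=\Pi_2e_2$ with $\Pi_2>0$.

### E.4 The position

For an admissible $R$, the feasible values of $\ddot x(t)$ form a nonempty affine subspace that depends smoothly on $t$. By a partition of unity, choose a smooth section that agrees with the given accelerations near the ends. Integrate it from the initial state.

In all cases $(e_1,0)$ belongs to the range of $G$. So any term $\mu(t)b_1$ may be added to $\ddot x$. On each of the three rest intervals, $\int\mu\,dt$ and $\int t\mu\,dt$ can be chosen freely. This assigns $x(t_f)$ and $\dot x(t_f)$ arbitrarily. Interpolating $s$ as well, we obtain a motion of the simplified model that agrees with the given ones near both ends.

### E.5 Controllability along this motion

Variations of $\mu$ give all $(\delta x,\delta\dot x)(t_f)$ without changing $R$. It remains to obtain all $(\delta R,\delta\Omega)(t_f)$ from admissible variations. This is clear for a nondegenerate suspension.

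For a degenerate one, $\delta\Pi_2(t_f)$ and $\delta\Pi_3(t_f)$ are free. On the spin interval, the linearization of (10) is
$$\delta\dot\Pi_1=A_{13}\Pi_2\,\delta\Pi_1+\nu\Pi_2\,\delta\Pi_3.$$
A nonnegative bump $\delta\Pi_3$ there makes $\delta\Pi_1$ nonzero. Afterwards $\delta\Pi_1$ obeys a homogeneous scalar equation, so it stays nonzero. Hence $\delta\Pi(t_f)$ is arbitrary.

Now insert a small rotation about $Ae_2$ into a rest interval with attitude $R_*$. This leaves the later values of $\Pi$ unchanged, and it multiplies $R(t_f)$ on the left by a rotation about $R_*Ae_2$. The three independent axes give every $\delta R(t_f)$.

So the linearized simplified model is controllable on $[0,t_f]$. By density, variations $\delta u\in C_c^\infty(0,t_f)$ suffice. This property persists under small perturbations of $u$.

### E.6 Making the cables taut

We remove the zeros of the $\lambda_{ij}$ one vector at a time, in order of decreasing $j$ in each cable. Suppose the vectors already treated have no zeros on $[0,t_f]$. Then $\lambda_{ij}$ is defined throughout, and it is nonzero near the ends. Choose a compact interval $K\subset(0,t_f)$ with all its zeros in the interior.

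For each $t\in K$, the linear map
$$C_c^\infty(0,t_f)\ni\delta u\longmapsto\big(\delta z(t_f),\ \delta\lambda_{ij}(t)\big)$$
is onto. Its image projects onto the first factor by E.5, and contains the second factor by E.1 and (∗). By compactness, one finite-dimensional space $V$ of variations has this property for all $t\in K$.

The small perturbations in $V$ that preserve $z(t_f)$ form a manifold $\mathcal M$. After shrinking $\mathcal M$, the map $\lambda_{ij}:\operatorname{int}K\times\mathcal M\to\mathbb R^3$ is a submersion. Its zero set has dimension $\dim\mathcal M-2$, so the projection of that set to $\mathcal M$ has measure zero.

Choose a small perturbation outside this projection. Then $\lambda_{ij}$ has no zero in $\operatorname{int}K$. By smallness it has none elsewhere, and the vectors treated earlier remain nonzero. The motion is unchanged near both ends.

After finitely many steps, Proposition 1(i) gives a taut motion. Near the ends, its link states and thrust vectors are the given ones. Interpolating the yaws matches the quadrotor attitudes too. ∎

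## Appendix F: Proof for Proposition 6

Write $b_{kd}=R_de_k$.

### F.1 A general command

Let $\theta(\sigma)=\sin2\pi\sigma$, and put
$$R=R_d\exp\big(\epsilon\,\theta(t/\epsilon)\,\hat e_1\big),\qquad y=x_d+R_dc+\xi .$$
Then $b_1=b_{1d}$ and $\|R-R_d\|\le\epsilon$. By (6), feasibility has the form $b_2\cdot\ddot\xi=h(t)$. The smooth function $h$ is bounded uniformly in $t$ and $\epsilon$, because (6) contains no derivative of the roll angle.

The functions $1,\sigma,\sigma^2,\theta,\sigma\theta$ are linearly independent on $(0,\frac12)$. So for $p=0,1$ there are $\chi_p,\gamma_p\in C_c^\infty(0,\frac12)$ with
$$\int\sigma^k\chi_p=\int\sigma^k\theta\gamma_p=\delta_{kp}\quad(k=0,1),\qquad\int\sigma^k\gamma_p=0\quad(k=0,1,2).$$
Choose also $\chi_*\in C_c^\infty(\frac12,1)$ with $\chi_*(\frac34)=1$.

On the period starting at $t_\ell=\ell\epsilon$, put $\sigma=(t-t_\ell)/\epsilon$ and
$$\ddot\xi=hb_2+D\chi_*b_3+\sum_{p=0,1}\Big\{\chi_p(\alpha_{p1}b_1+\alpha_{p3}b_3)-\frac{\alpha_{p2}}{\epsilon}\gamma_pb_3\Big\}.$$
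This is feasible for any $D\in\mathbb R$ and $\alpha_0,\alpha_1\in\mathbb R^3$. At $\sigma=\frac34$, (9) gives $H=H_0-mdD$, where $H_0$ does not depend on these constants. Choose $D=\pm g$ so that $|H|\ge mgd$ there.

Uniformly in $\ell$,
$$b_3=b_{3d}(t_\ell)+\epsilon\sigma\,\dot b_{3d}(t_\ell)-\epsilon\,\theta(\sigma)\,b_{2d}(t_\ell)+O(\epsilon^2).$$
The moment conditions therefore give, for $k=0,1$,
$$\int_0^1\sigma^k\ddot\xi\,d\sigma=\int_0^1\sigma^k(hb_2+D\chi_*b_3)\,d\sigma+R_d(t_\ell)\alpha_k+O(\epsilon)(\|\alpha_0\|+\|\alpha_1\|).$$
The last term is linear in $(\alpha_0,\alpha_1)$. For small $\epsilon$ we can thus make both moments vanish, with $\alpha_0,\alpha_1$ bounded uniformly in $\ell$ and $\epsilon$.

Start from $\xi(0)=\dot\xi(0)=0$. Then $\xi$ is smooth, and $\xi=\dot\xi=0$ at every $t_\ell$. Since $\ddot\xi=O(1/\epsilon)$, we get $\xi=O(\epsilon)$ and
$$x-x_d=\xi-(R-R_d)c=O(\epsilon).$$
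Also $\Omega=O(1)$ and $\ddot R=O(1/\epsilon)$, so $W=O(1/\epsilon)$. For fixed $\epsilon$, the derivatives of $(x,R)$ of each positive order are bounded. Proposition 1(iii) supplies the taut motion, and $|H|\ge mgd$ once in every period. This proves (i).

### F.2 Lower bound for a fixed pose

Equation (3) says $b_1\cdot R\tau=d\,b_2\cdot F$. Hence
$$|b_{1d}\cdot R\tau-d\,b_{2d}\cdot F|=|(b_{1d}-b_1)\cdot R\tau-d(b_{2d}-b_2)\cdot F|\le\epsilon W.$$
The velocities are bounded, so the time average of $R\tau=\frac d{dt}(RJ\Omega)$ is zero and that of $F$ is $-mge_3$. Averaging gives $\Gamma\le\epsilon\sup W$.

### F.3 Sharpness

Now let $\theta$ be smooth and $1$-periodic, with $|\theta|\le1$, mean zero and mean square $\mu$. Smoothing a square wave makes $\mu$ as close to one as we wish. Evaluate $\theta$ at $t/\epsilon^{3/4}$, write $g_k=ge_3\cdot b_{kd}$, and set
$$R=R_d\exp\big(\arctan(\epsilon\theta)\,\hat e_1\big),\qquad ge_3-\ddot y=g_1b_{1d}+\Big(g_3-\frac{g_2\theta}{\mu\epsilon}\Big)(b_{3d}-\epsilon\theta\,b_{2d}).$$
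Here $b_1$ is constant and $b_{3d}-\epsilon\theta b_{2d}$ is parallel to $b_3$. So $E=0$, and also $\|R-R_d\|\le\epsilon$.

The right side of the second equation has mean $\sum_kg_kb_{kd}=ge_3$. Hence there is a periodic solution $y$ with $y(0)=x_d+R_dc$. It deviates from that value by $O(\epsilon^{-1}\epsilon^{3/2})$, so $x-x_d=O(\epsilon^{1/2})$. Since $\ddot R$ and $\tau$ are $O(\epsilon^{-1/2})$,
$$\sup W\le\frac{md\,|g_2|}{\mu\epsilon}+O(\epsilon^{-1/2})=\frac{\Gamma}{\mu\epsilon}+O(\epsilon^{-1/2}).$$
Proposition 1(iii) extends this curve to a taut motion. Letting $\mu\to1$ sufficiently slowly as $\epsilon\to0$ proves (ii). ∎
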